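# The price of convexity in unbiased active learning for logistic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased active learners for logistic regression are usually optimised by fixing the log-likelihood as the loss and tuning the sampling probabilities. We optimise over the loss as well, comparing asymptotic variances under a correctly specified model. In the low-noise limit, for bounded features that are regular at the decision boundary, every fixed convex, proper and class-symmetric loss needs at least $1/(\log 2)^2\approx2.08$ times as many labels to locate the boundary as an optimally designed unweighted learner. The constant is sharp. For features uniform on a sphere, the MadaBoost loss attains it, the log-likelihood pays $\pi^2/4\approx2.47$, and non-convex losses come arbitrarily close to 1. Under the same regularity conditions and at sufficiently low noise, the MadaBoost loss strictly outperforms the optimally sampled log-likelihood for every quadratic error criterion.

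## 1 Introduction

Suppose that a logistic regression model is to be fitted to a large pool of instances whose features are known and whose labels must be bought. An unbiased active learner draws instances with unequal probabilities and minimises an inverse probability weighted loss (Ganti and Gray, 2012). Its target is the minimiser of the loss over the whole pool, whichever sampling scheme is used and whether or not the model is correct.

Imberg, Jonasson and Axelson-Fisk (2020) derived the asymptotically optimal sampling scheme for a given loss; see also Zhang et al. (2021). For the log-likelihood and the generalisation error, it samples in proportion to the square root of the leverage. In their experiments this scheme improved on passive learning, but unweighted uncertainty sampling classified better still. Weighting is known to cost efficiency (Wang, 2019), sometimes by an unbounded factor (Kolossov et al., 2023), and Mussmann and Liang (2018) quantified the efficiency of unweighted sampling at the boundary.

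We ask how much of this cost can be recovered by changing the loss, while keeping both unbiasedness and a convex fitting problem. For passive learning under a correct model, no loss improves on the log-likelihood. Once the sampling scheme is optimised, this is no longer true.

We build on the description of convex proper losses by weight functions, due to Buja et al. (2005) and Reid and Williamson (2010), who also discuss concentrating the weight near the boundary. The loss that emerges is that of MadaBoost (Domingo and Watanabe, 2000), which is known for its optimal robustness to outliers (Kanamori et al., 2007). Hanneke and Yang (2010) showed that convex losses can prevent active learning from improving rates of convergence, and Liu and Li (2023) showed that uncertainty sampling may implicitly optimise a non-convex loss. Feng et al. (2024) found the most efficient convex loss for passive linear regression. To our knowledge, the joint optimum over convex losses and sampling schemes has not been determined before.

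**Contributions** Under a correct logistic model, we prove a sharp low-noise lower bound on the asymptotic error of the estimated boundary. It covers all sampling schemes and all convex, proper, class-symmetric losses, for bounded features that are regular at the boundary. In that setting, we also show that the MadaBoost loss improves on both prediction-optimal likelihood schemes of Imberg et al. When the features along the boundary are centred and independent of the distance to it, we identify the optimal symmetric convex proper margin loss at every noise level.

Section 2 introduces the losses and criteria. Section 3 states the results, and Section 4 evaluates them in an example. Proofs are given in the appendix.

## 2 Loss functions in pool-based active learning

We represent a large pool by a distribution $P$ of features $x\in\mathbb R^p$, $p\ge2$, with $\mathrm E[xx^T]$ finite and positive definite. Let
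$$\mu(z)=(1+e^{-z})^{-1},\qquad v(z)=\mu(z)(1-\mu(z)).$$
As with the anticipated errors of Imberg et al., efficiency is evaluated under the model $\Pr(y=1\mid x)=\mu(x^T\theta_0)$, where $y\in\{0,1\}$. Inside expectations, functions of $z$ are evaluated at $z=x^T\theta_0$.

At step $i$, the learner draws $x_i$ from a density $q_i>0$ with respect to $P$ and observes a fresh label. After $t$ steps it minimises
$$\hat\ell_t(\theta)=\frac1t\sum_{i=1}^t\frac{\ell(y_i,x_i,\theta)}{q_i(x_i)}.\tag{1}$$
This is unbiased for the pool loss $\mathrm E\,\ell(y,x,\theta)$. The loss $\ell$ is chosen before any labels are seen.

We call the loss *proper* if
$$\nabla_\theta\ell(y,x,\theta)=m(x,x^T\theta)\,\{\mu(x^T\theta)-y\}\,x\tag{2}$$
for a positive continuous *weight* $m$. The weight is *convex* if $\ell$ is convex in $\theta$, and it is a *margin weight* if it does not depend on $x$. It is *symmetric* if $m(x,z)=m(x,-z)$, so that it does not matter which class is called 1. Dependence on $x$ allows modified sampling weights of the kind used by Magee (1998).

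The form (2) is forced by Fisher consistency, as the next lemma shows. Part (b) is the known convexity condition.

**Lemma 1**

*(a) Suppose that $\ell$ is continuously differentiable in $\theta$ and that $\mathrm E_\theta[\nabla\ell(y,x,\theta)\mid x]=0$ for all $\theta$ and all $x\ne0$. Then (2) holds for $x\neq0$ with some real-valued $m$.*

*(b) A weight is convex if and only if $m\mu$ is non-decreasing and $m(1-\mu)$ is non-increasing in $z$.*

The log-likelihood has $m=1$. The MadaBoost loss is $\varphi_*((2y-1)x^T\theta)$, where
$$\varphi_*(a)=\begin{cases}1-a,&a<0,\\ e^{-a},&a\ge0.\end{cases}$$
It is convex, and its weight $m_*(z)=1/\mu(|z|)$ satisfies
$$m_*\sqrt v=e^{-|z|/2},\qquad m_*v=\min(\mu,1-\mu).$$

With sampling density $q$, the sandwich covariance of the estimator is
$$V(m,q)=J^{-1}\,\mathrm E[m^2v\,xx^T/q]\,J^{-1},\qquad J=\mathrm E[mv\,xx^T].$$
We consider only weights for which $J$ is finite. For a quadratic criterion $\|A(\hat\theta-\theta_0)\|^2$ with $A\ne0$, the Cauchy–Schwarz argument of Imberg et al. gives
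$$R(m):=\inf_q\operatorname{tr}\{AV(m,q)A^T\}=\big(\mathrm E[m\sqrt v\,\|AJ^{-1}x\|]\big)^2.\tag{3}$$
The optimal density is proportional to the integrand. Adaptive sampling cannot reduce this leading term, since the weighted scores are martingale differences and hence $t\,\mathrm E\|AJ^{-1}\nabla\hat\ell_t(\theta_0)\|^2\ge R(m)$. Corollaries 1a and 1b of Imberg et al. are the cases $m=1$ with $A^TA\propto\mathrm E[vxx^T]$ (generalisation error) and $A^TA=\mathrm E[v^2xx^T]$ (mean squared error of the predictions).

Our benchmark is unweighted maximum likelihood under the optimal design (cf. Chaudhuri et al., 2015):
$$R_{\rm opt}=\inf_q\operatorname{tr}\{A\,\mathrm E[qv\,xx^T]^{-1}A^T\}.$$
The matrix Cauchy–Schwarz inequality gives $V(m,q)\succeq\mathrm E[qvxx^T]^{-1}$, so $R_{\rm opt}\le R(m)$. Errors decay as $R/t$, so ratios of these constants are asymptotic ratios of label requirements.

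Algorithm 1 implements the optimal scheme for the MadaBoost loss.

---
**Algorithm 1** Unbiased active learning with the MadaBoost loss

Fix a budget $t$, a pilot size $t_0$ and $\varepsilon\in(0,1)$.

1. Label $t_0$ instances drawn with $q_i=1$, and let $\tilde\theta$ minimise their MadaBoost loss.
2. From the unlabelled pool, compute $\tilde J=\mathrm E[\mu(-|x^T\tilde\theta|)xx^T]$ and $\psi(x)=e^{-|x^T\tilde\theta|/2}\|A\tilde J^{-1}x\|$.
3. Label $t-t_0$ instances drawn with $q_i=\varepsilon+(1-\varepsilon)\psi/\mathrm E\psi$.
4. Return a minimiser $\hat\theta$ of (1) for the MadaBoost loss.

If a minimiser does not exist, use 0. If $A$ is a non-vanishing continuous function of the parameter, evaluate it at $\tilde\theta$.

---

## 3 Optimal convex losses

Choose linear coordinates $x=(s,u)\in\mathbb R\times\mathbb R^{p-1}$ in which $\theta_0=(r,0)$, $r>0$. The decision boundary is $\{s=0\}$, and large $r$ means low noise. To first order, the fitted boundary is $s=-u^T\hat\theta_u/r$. We therefore call $A=(0,B)$, with $B\neq0$, a *boundary criterion*.

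We begin with a case that can be solved for every $r$. Assume that

**A1** $u$ has mean zero and is independent of $s$.

**Proposition 1**
*Under A1, for every $r$ and every boundary criterion, $m_*$ minimises $R$ among symmetric convex margin weights. If $s$ is symmetrically distributed, it minimises $R$ among all convex margin weights. Moreover,*
$$\frac{R(1)}{R(m_*)}=\left(\frac{\mathrm E\sqrt v}{\mathrm Ev}\cdot\frac{\mathrm E\min(\mu,1-\mu)}{\mathrm Ee^{-|z|/2}}\right)^2\in[1,4).\tag{4}$$
*The ratio exceeds 1 unless $|s|$ is almost surely constant, and its supremum over distributions of $s$ is 4.*

**Corollary 1**
*Fix $r$ and the distribution of $s$, and let $u\sim N(0,I_{p-1})$ be independent of $s$. For the generalisation error and for the mean squared error of the predictions, as $p\to\infty$, $R(m_*)$ is within a factor $1+o(1)$ of the infimum over symmetric convex margin weights, and $R(1)/R(m_*)$ tends to the expression in (4).*

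For the main result we drop independence, allow the weight to depend on $x$, and let $r\to\infty$ with $P$ fixed. Assume that

**A2** $P$ has bounded support and $P(ds,du)=f(s)\,ds\,P_s(du)$, where $f$ is bounded and is positive and continuous at 0. As $s\to0$, $P_s\to P_0$ weakly. The matrix $\Sigma=\mathrm E_0[uu^T]$, computed under $P_0$, is positive definite. The support of $P$ meets the boundary only in $\{0\}\times U$, where $U$ is the support of $P_0$.

This covers positive continuous densities on a convex body whose interior meets the boundary, with or without an intercept. It also covers the uniform distribution on a sphere when $p\ge3$. Define
$$c=\max\{\operatorname{tr}(\Lambda B^T):\ \|\Lambda u\|\le1\text{ for all }u\in U\}>0.\tag{5}$$

**Proposition 2**
*Assume A2, fix a boundary criterion, and let $r\to\infty$. Then $R_{\rm opt}\to4c^2$, and the following hold.*

*(a) Every fixed symmetric convex weight satisfies*
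$$\liminf_{r\to\infty}\frac{R(m)}{R_{\rm opt}}\ge\frac1{(\log2)^2}.$$
*The same bound holds for symmetric convex margin weights that vary with $r$.*

*(b) Let $m=g(u)n(z)$, where $g$ and $n$ are positive and continuous and $n$ is even and bounded. Then $R(m)\to\rho(n)^2c(g)^2$, where*
$$\rho(n)=\frac{\int n\sqrt v\,dz}{\int nv\,dz},\qquad c(g)=\mathrm E_0\big[g\,\|B\,\mathrm E_0[guu^T]^{-1}u\|\big].$$
*Moreover, $\inf_gc(g)=c$.*

We have $\rho(m_*)=2/\log2$, and $g(u)m_*(z)$ is a symmetric convex weight. The constant in (a) is therefore sharp for every pool satisfying A2. We also have $\rho(1)=\pi$, and $\rho(e^{-jz^2})\to2$ as $j\to\infty$. In general the best $g$ depends on the true boundary, but on the sphere no such tuning is needed.

**Corollary 2**
*Let $P$ be uniform on the unit sphere, $p\ge3$ and $B=I$. Then $\lim_{r\to\infty}R(m)/R_{\rm opt}$ equals $\pi^2/4$ for the log-likelihood and $1/(\log2)^2$ for the MadaBoost loss. For the non-convex weights $e^{-jz^2}$, this limit tends to 1 as $j\to\infty$.*

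In this example, either convexity or unbiasedness can be had at no asymptotic cost. Requiring both more than doubles the number of labels. The reason is that convexity prevents the factor $m\sqrt v$ in the sampling density from decaying faster than $e^{-|z|/2}$, so labels must be spent where they carry little information.

Probability estimates also depend on the length of $\theta$, which boundary criteria ignore. The next result covers such criteria in fixed dimension.

**Proposition 3**
*Under A2 there is $r_0$, depending only on $P$, such that $R(m_*)<R(1)$ for all $r\ge r_0$ and all $A\ne0$.*

For boundary criteria, Proposition 2 gives a limiting saving of $1-(2/(\pi\log2))^2\approx15.6\%$. For other criteria it can be much smaller: for the first coordinate of $\theta$ alone it is about $0.8\%$.

If only classification matters, one might give up properness and use, for example, a smoothed hinge loss. On the sphere, this gains very little. Let $\Phi_r$ be the set of convex, twice continuously differentiable $\varphi$ for which $\mathrm E\varphi((2y-1)x^T\theta)$ is minimised at $\theta_0$ with a non-singular Hessian $J$. A minimiser at a positive multiple of $\theta_0$ is handled by rescaling the argument of $\varphi$, which leaves the fitted boundary unchanged. The analogue of (3) is
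$$R(\varphi)=\Big(\mathrm E\sqrt{\mathrm E\big[\|AJ^{-1}\nabla\ell(y,x,\theta_0)\|^2\mid x\big]}\Big)^2.$$

**Proposition 4**
*In the setting of Corollary 2, $\ \liminf_{r\to\infty}\inf_{\varphi\in\Phi_r}R(\varphi)/R_{\rm opt}\ge2$.*

Finally, $R(m_*)$ can be approached without knowing $\theta_0$, even though $\varphi_*$ is not twice differentiable at 0.

**Proposition 5**
*Let $P$ have bounded support. Run Algorithm 1 with $t_0\to\infty$ and $t_0/t\to0$. Under the model, $\sqrt t(\hat\theta-\theta_0)$ converges in distribution to $N(0,V)$, where*
$$\operatorname{tr}(AVA^T)\le R(m_*)/(1-\varepsilon).$$
*Under an arbitrary label distribution, $\hat\theta$ converges in probability to the minimiser of the pool MadaBoost loss, provided that it exists and is unique.*

## 4 Numerical illustration

Let $s$ be uniform on $[-1,1]$, let $u$ be independent of $s$ and uniform on the unit sphere, and take $B=I$. Then $R_{\rm opt}=4(p-1)^2$. Relative to this, passive maximum likelihood, the optimally sampled log-likelihood and the optimally sampled MadaBoost loss require, respectively,
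$$\frac{r}{2\tanh(r/2)},\qquad\left(\frac{\arctan\sinh(r/2)}{\tanh(r/2)}\right)^2,\qquad\left(\frac{1-e^{-r/2}}{\log(2\mu(r))}\right)^2$$
times as many labels. The table evaluates these asymptotic formulas.

| $r$ | Bayes error | Passive | Log-likelihood | MadaBoost |
|---|---|---|---|---|
| 2 | 28% | 1.31 | 1.29 | 1.25 |
| 4 | 17% | 2.07 | 1.82 | 1.64 |
| 8 | 8.7% | 4.00 | 2.36 | 2.01 |
| 16 | 4.3% | 8.00 | 2.47 | 2.08 |

At $r=4$, optimising the sampling scheme saves 12% of the labels used by passive learning. Optimising the loss as well saves 21%. By Proposition 1, no convex proper margin loss saves more.

## 5 Conclusion

Under a correct logistic model, the likelihood schemes of Imberg et al. can be improved without giving up unbiasedness or convexity. For regular pools at low noise, the MadaBoost loss improves every quadratic criterion. For the decision boundary, a factor $1/(\log2)^2$ remains that no fixed symmetric convex proper loss can remove. This may account for part of the classification advantage that Imberg et al. observed for deterministic uncertainty sampling.

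Our comparisons concern leading asymptotic terms, with $t\to\infty$ before $r$ or $p$ grows. Under misspecification, changing the loss changes the target, although the target remains independent of the sampling scheme. We have not determined the sharp low-noise constants for class-asymmetric or improper losses, or for more than two classes.

## References

Buja, A., Stuetzle, W., and Shen, Y. (2005). Loss functions for binary class probability estimation and classification: structure and applications. Technical report, University of Pennsylvania.

Chaudhuri, K., Kakade, S., Netrapalli, P., and Sanghavi, S. (2015). Convergence rates of active learning for maximum likelihood estimation. In *Advances in Neural Information Processing Systems 28*.

Domingo, C. and Watanabe, O. (2000). MadaBoost: a modification of AdaBoost. In *Proceedings of COLT*.

Elfving, G. (1952). Optimum allocation in linear regression theory. *Annals of Mathematical Statistics*, 23.

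Feng, O. Y., Kao, Y.-C., Xu, M., and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Ganti, R. and Gray, A. (2012). UPAL: Unbiased pool based active learning. In *Proceedings of AISTATS*.

Hanneke, S. and Yang, L. (2010). Negative results for active learning with convex losses. In *Proceedings of AISTATS*.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report, arXiv:1107.3806.

Imberg, H., Jonasson, J., and Axelson-Fisk, M. (2020). Optimal sampling in unbiased active learning. *Proceedings of Machine Learning Research*, 108:559–569.

Kanamori, T., Takenouchi, T., Eguchi, S., and Murata, N. (2007). Robust loss functions for boosting. *Neural Computation*, 19.

Kolossov, G., Montanari, A., and Tandon, P. (2023). Towards a statistical theory of data selection under weak supervision. arXiv:2309.14563.

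Liu, S. and Li, X. (2023). Understanding uncertainty sampling via equivalent loss. arXiv:2307.02719.

Magee, L. (1998). Improving survey-weighted least squares regression. *Journal of the Royal Statistical Society B*, 60.

Mussmann, S. and Liang, P. (2018). On the relationship between data efficiency and error for uncertainty sampling. In *Proceedings of ICML*.

Reid, M. D. and Williamson, R. C. (2010). Composite binary losses. *Journal of Machine Learning Research*, 11.

Wang, H. (2019). More efficient estimation for logistic regression with optimal subsamples. *Journal of Machine Learning Research*, 20(132).

Zhang, T., Ning, Y., and Ruppert, D. (2021). Optimal sampling for generalized linear models under measurement constraints. *Journal of Computational and Graphical Statistics*, 30.

## Appendix: Proofs

### A.1 Lemma 1 and the basic inequality

Fix $x\neq0$ and write $\ell_y=\ell(y,x,\theta)$, $z=x^T\theta$ and $L=\mu(z)\ell_1+(1-\mu(z))\ell_0$. The hypothesis gives $\nabla L=v(z)(\ell_1-\ell_0)x$. Hence $L$ depends on $\theta$ only through $z$. The same then holds for $\nabla L$, for $\ell_1-\ell_0$, and so for $\ell_0$ and $\ell_1$.

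Put $m=\partial_z\ell_0/\mu$. The hypothesis now gives $\partial_z\ell_1=-m(1-\mu)$, which proves (a). Convexity means that both derivatives are non-decreasing, which proves (b). ∎

For a symmetric convex margin weight, $m/m_*=m(|z|)\mu(|z|)$ is non-decreasing in $|z|$. So is $v^{-1/2}$. Let $\tau$ be Lebesgue measure or a probability measure on $\mathbb R$. Chebyshev's association inequality, under the probability measure proportional to $m_*v\,d\tau$, gives
$$\int m\sqrt v\,d\tau\ \ge\ \frac{\int m_*\sqrt v\,d\tau}{\int m_*v\,d\tau}\int mv\,d\tau.\tag{6}$$
If the last integral is infinite, so is the first, because $\sqrt v\ge v$. For Lebesgue measure, the fraction equals $4/(2\log2)=2/\log 2$.

### A.2 Proposition 1 and Corollary 1

Under A1, $J$ is block diagonal with $u$-block $\mathrm E[mv]\,\mathrm E[uu^T]$. Thus
$$R(m)^{1/2}=\frac{\mathrm E[m\sqrt v]}{\mathrm E[mv]}\ \mathrm E\big\|B\,\mathrm E[uu^T]^{-1}u\big\|,$$
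and (6) proves optimality. If $s$ is symmetrically distributed, replacing $m(z)$ by $\{m(z)+m(-z)\}/2$ preserves both convexity and the value of $R$.

For $m=1$, both functions in the association inequality are strictly increasing in $|z|$. The inequality is therefore strict unless $|z|$ is constant. The upper bound in (4) follows from $1<m_*\le2$.

To approach that bound, let $z=0$ with probability $\delta=e^{-3T/4}$ and $|z|=T$ otherwise. As $T\to\infty$, both $\mathrm E\sqrt v$ and $\mathrm E[m_*\sqrt v]$ are asymptotic to $e^{-T/2}$, whereas $\mathrm Ev\sim\delta/4$ and $\mathrm E[m_*v]\sim\delta/2$. The ratio tends to 4.

For the corollary, we may take $A=\operatorname{diag}(a_1,a_2I)$ with $a_1,a_2>0$ independent of $p$. The triangle inequality gives
$$0\le R(m)^{1/2}-a_2\frac{\mathrm E[m\sqrt v]}{\mathrm E[mv]}\mathrm E\|u\|\le a_1\frac{\mathrm E[m\sqrt v\,|s|]}{\mathrm E[mvs^2]}$$
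whenever $R(m)$ is finite. For $m=1$ and $m=m_*$, the right side is finite and independent of $p$. Since $\mathrm E\|u\|\to\infty$, both claims follow from (6). ∎

### A.3 Proposition 2 and Corollary 2

Put $D_r=\operatorname{diag}(r,I)$ and $\xi=D_rx=(z,u)$. Define
$$d\nu_r=\frac{f(z/r)}{f(0)}\,dz\,P_{z/r}(du),\qquad d\nu=dz\,P_0(du),\qquad K_r=\int mv\,\xi\xi^Td\nu_r.$$
Since $K_r=(r/f(0))D_rJD_r$, equation (3) becomes
$$R(m)^{1/2}=\int m\sqrt v\,\|AD_rK_r^{-1}\xi\|\,d\nu_r.\tag{7}$$
For a boundary criterion, $AD_r=A$. By A2, $\nu_r\to\nu$ weakly on each set $\{|z|\le T\}$. Let $\Lambda$ attain the maximum in (5).

**The lower bound.** Suppose that $R(m)^{1/2}\to L<\infty$ along a sequence $r\to\infty$. We show that $L\ge2c/\log2$.

For a fixed weight, $m((z/r,u),z)$ converges locally uniformly to $m_0(u,z)=m((0,u),z)$. For margin weights varying with $r$, normalise $m(0)=1$, which leaves $R$ unchanged. Lemma 1(b) makes $\log m$ 1-Lipschitz, so a subsequence again has a locally uniform limit $m_0$. In both cases, $m_0(u,\cdot)$ is a positive symmetric convex weight.

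Let $C_r=AK_r^{-1}$. Then
$$R(m)^{1/2}=\int m\sqrt v\,\|C_r\xi\|\,d\nu_r,\qquad\int mv\,(C_r\xi)u^Td\nu_r=B.\tag{8}$$
The matrices $C_r$ are bounded. Otherwise, $C_r/\|C_r\|$ would have a limit point $\bar C\ne0$ with $\int_{|z|\le1}m_0\sqrt v\,\|\bar C\xi\|\,d\nu=0$, contradicting $\int_{|z|\le1}\xi\xi^Td\nu\succ0$.

Pass to a subsequence with $C_r\to(b,C)$, where $b$ is the first column. Restricting the first integral in (8) to $|z|\le T$ and letting $r$, then $T$, tend to infinity gives
$$L\ge\int m_0\sqrt v\,\|bz+Cu\|\,d\nu.$$
The contribution of $|z|>T$ to the second integral in (8) has norm at most $\sqrt{v(T)}\,\sup\|u\|\,R(m)^{1/2}$. This vanishes uniformly along the sequence as $T\to\infty$. Hence
$$\int m_0v\,(bz+Cu)u^Td\nu=B,$$
and the integral converges absolutely.

Average each of the last two displays with its reflection under $z\mapsto-z$. By symmetry and the triangle inequality, both remain true with $b=0$. Applying (6) for each $u$ now yields
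$$L\ge\frac2{\log2}\int m_0v\,\|Cu\|\,d\nu\ge\frac2{\log2}\int m_0v\,(Cu)^T\Lambda u\,d\nu=\frac{2\operatorname{tr}(\Lambda B^T)}{\log2}=\frac{2c}{\log2}.\tag{9}$$

**Product weights.** For $m=g(u)n(z)$, put
$$\alpha_n=\int nv\,dz,\qquad \beta_n=\int nvz^2\,dz,\qquad \Sigma_g=\mathrm E_0[guu^T].$$
Dominated convergence and the evenness of $n$ give
$$K_r\to\operatorname{diag}(\beta_n\mathrm E_0g,\ \alpha_n\Sigma_g).\tag{10}$$
A second application, in (7), gives $R(m)^{1/2}\to\rho(n)c(g)$.

The identity $\inf_g c(g)=c$ is a form of Elfving's (1952) theorem, which we prove for completeness. First,
$$c=\mathrm E_0[g\,(B\Sigma_g^{-1}u)^T\Lambda u]\le c(g).$$
Conversely, by the bipolar theorem, $B/c$ lies in the convex hull of the compact set $\{bu^T:\|b\|\le1,\ u\in U\}$. Write $B=c\sum_iw_ib_iu_i^T$ accordingly, and put $M=(1-\delta)\sum_iw_iu_iu_i^T+\delta\Sigma$ for $\delta\in(0,1)$. Then $S=\operatorname{tr}(BM^{-1}B^T)$ satisfies
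$$S=c\sum_iw_i\,b_i^TBM^{-1}u_i\le c\Big(\sum_iw_i\|BM^{-1}u_i\|^2\Big)^{1/2}\le c\sqrt{S/(1-\delta)}.$$
Thus $S\le c^2/(1-\delta)$. Taking $g$ to be $\delta$ plus narrow continuous bumps at the points $u_i$, we can make $\mathrm E_0g=1$ and $\Sigma_g$ arbitrarily close to $M$. Cauchy–Schwarz gives $c(g)^2\le\operatorname{tr}(B\Sigma_g^{-1}B^T)$, and (b) follows.

**The benchmark.** Since $R_{\rm opt}\le R(m)$ for every weight, part (b) with $n=e^{-jz^2}$ and $j\to\infty$ gives $\limsup R_{\rm opt}\le4c^2$.

For any density $q$, let $M_q=\mathrm E[qv\,uu^T]$. The $u$-block of $\mathrm E[qvxx^T]^{-1}$ dominates $M_q^{-1}$, and
$$\operatorname{tr}(BM_q^{-1}B^T)\ge\frac{c^2}{\operatorname{tr}(\Lambda M_q\Lambda^T)}\ge\frac{c^2}{\sup_{(s,u)\in\operatorname{supp}P}v(rs)\|\Lambda u\|^2}.$$
By compactness and the support condition in A2, the last denominator has limit superior at most $1/4$. Hence $R_{\rm opt}\to4c^2$, and (9) proves (a).

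On the sphere with $B=I$, we have $c(1)=p-1$, while $\Lambda=I$ shows that $c\ge p-1$. So $c(1)=c$, which proves Corollary 2. ∎

### A.4 Proposition 3

For $n\in\{1,m_*\}$, define
$$\Gamma_n(a,b)=\int n\sqrt v\,\Big|\frac a{\alpha_n}+\frac{bz}{\beta_n}\Big|\,dz.$$
We abbreviate the subscript $m_*$ to $*$. Standard integrals give
$$\alpha_1=1,\qquad\beta_1=\pi^2/3,\qquad\alpha_*=2\log2,\qquad\beta_*=3\zeta(3).$$

**Step 1: $\Gamma_*<\Gamma_1$ away from the origin.** For $b=0$, this says $2/\log2<\pi$. By homogeneity and symmetry, it remains to treat $b=1$ and $a\ge0$.

For an even function $w$ and $h\ge0$,
$$\int w(z)|h+z|\,dz=2\int_0^\infty zw(z)\,dz+2\int_0^h(h-z)w(z)\,dz.$$
Let $G=0.915965\ldots$ be Catalan's constant and $k=\beta_*/(2\alpha_*)=1.30065\ldots$. Since $2\sqrt v=\operatorname{sech}(z/2)$,
$$\Gamma_*(a,1)=\frac8{\beta_*}(ka+e^{-ka}),\qquad\Gamma_1(a,1)=\frac1{\beta_1}\Big(8G+\int_0^{\beta_1a}(\beta_1a-z)\operatorname{sech}(z/2)\,dz\Big).$$
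Use $\operatorname{sech}(z/2)\ge1-z^2/8$, and bound $e^{-ka}$ above by its fourth-order Taylor polynomial. This gives
$$\Gamma_1(a,1)\ge2.2273+1.6449a^2-0.3710a^4,$$
$$\Gamma_*(a,1)\le2.2185+1.8765a^2-0.8135a^3+0.2646a^4.$$
The difference $\Delta(a)=\Gamma_1(a,1)-\Gamma_*(a,1)$ therefore satisfies
$$\Delta(a)\ge0.008-a^2Q(a),\qquad Q(a)=0.232-0.813a+0.636a^2.$$
The convex quadratic $Q$ is negative at $0.45$ and at $0.8$, so $\Delta>0$ on $[0.45,0.8]$. On $[0,0.45]$, convexity gives
$$a^2Q(a)\le0.232\,a^2(1-a/0.45)\le0.232\cdot\tfrac4{27}\cdot0.45^2<0.007,$$
so $\Delta>0$ there too. For $a\ge0.8$, the bound $\operatorname{sech}(z/2)\le2e^{-z/2}$ gives
$$\Delta'(a)\ge\pi-\frac2{\log2}-e^{-ka}\Big(4e^{-(\beta_1/2-k)a}-\frac2{\log2}\Big)\ge0.25-0.16>0.$$
This completes Step 1.

**Step 2: all criteria.** First let $A$ be a row vector, scaled so that $AD_r=(b,d^T)$ has unit norm. By (7) and (10), for fixed $(b,d)$,
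$$R(n)^{1/2}\to\mathrm E_0\,\Gamma_n(d^T\Sigma^{-1}u,\ b).$$
The left side is a seminorm in $(b,d)$, so the convergence is uniform on the unit sphere. The pair $(d^T\Sigma^{-1}u,b)$ is non-zero with positive $P_0$-probability. By Step 1 and compactness, the limit for $n=1$ exceeds that for $n=m_*$ by a uniformly positive amount. This proves the claim for all non-zero row vectors, with a single $r_0$.

For general $A$, use $\|Ah\|=\sqrt{\pi/2}\;\mathrm E|\gamma^TAh|$ with $\gamma$ standard Gaussian. By (3), $R^{1/2}$ for $A$ is $\sqrt{\pi/2}$ times the average of $R^{1/2}$ for the row vectors $\gamma^TA$, which are almost surely non-zero. ∎

### A.5 Proposition 4

Let $\varphi\in\Phi_r$ and $w=-\varphi'$, which is non-increasing. We have $w(0)>0$. Otherwise the pool loss would be non-decreasing along the ray from 0 through $\theta_0$, whereas $\theta_0$ is its unique minimiser. Put $a(z)=w(z)$ and $b(z)=w(-z)$.

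By rotation invariance, $\mathrm E_\theta\nabla\ell(y,x,\theta)=0$ whenever $\|\theta\|=r$. Differentiating this identity along that sphere shows that the $u$-block of $J$ is
$$\mathrm E[v(a+b)uu^T]=\frac{\mathrm E[v(a+b)\|u\|^2]}{p-1}\,I.$$
The off-diagonal blocks vanish by the symmetry $u\mapsto-u$. Using $\|u\|\ge\|u\|^2$, the evenness of the integrands and $f(s)\propto(1-s^2)^{(p-3)/2}$, we obtain
$$\frac{R(\varphi)^{1/2}}{p-1}\ge\frac{\int_0^\infty\sqrt{\mu a^2+(1-\mu)b^2}\;\omega_r\,dz}{\int_0^\infty v(a+b)\,\omega_r\,dz},\qquad\omega_r(z)=(1-z^2/r^2)_+^{(p-1)/2}.\tag{11}$$
The denominator is positive. Since $R_{\rm opt}\to4(p-1)^2$, it suffices to show that this ratio is at least $\lambda=\sqrt8$ for all large $r$, uniformly in $\varphi$.

For $z\ge0$, define
$$\eta=\min(\mu,\lambda v),\qquad\chi=\sqrt{(1-\mu)(1-\eta^2/\mu)}.$$
Cauchy–Schwarz gives $\sqrt{\mu a^2+(1-\mu)b^2}\ge\eta a+\chi b$. Let $z_0=\log(\lambda-1)$.

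- On $[0,z_0]$, we have $\eta=\mu$ and $\chi=1-\mu<\lambda v$.
- Beyond $z_0$, we have $\eta=\lambda v$ and $\chi^2-\lambda^2v^2=(1-\mu)(1-8v)$.

Thus $\chi-\lambda v$ changes sign once, from negative to positive, at some $z_1>z_0$. Also $\eta\le\lambda v$, $a\le b(z_1)$, and $b$ is non-decreasing. Therefore
$$\sqrt{\mu a^2+(1-\mu)b^2}-\lambda v(a+b)\ge(\eta-\lambda v)a+(\chi-\lambda v)b\ge b(z_1)(\eta+\chi-2\lambda v).$$
Here $b(z_1)\ge w(0)>0$, and the last bracket does not depend on $\varphi$. As $\omega_r\to1$ boundedly, it remains only to show that
$$\int_0^\infty(\eta+\chi-2\lambda v)\,dz=\int_{z_0}^\infty\chi\,dz-\{\lambda-1-\log(\lambda-1)\}>0.$$

The term in braces is less than $1.226$. In the remaining integral, substitute $h=1-\mu$ and use $\sqrt{1-\kappa}\ge1-\kappa/2-\kappa^2/5$ for $0\le\kappa\le0.65$. This inequality holds because $(1-\kappa/2-\sqrt{1-\kappa})/\kappa^2$ is increasing and is below $1/5$ at $0.65$. With $\sigma=8^{-1/4}$,
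$$\int_{z_0}^\infty\chi\,dz=\int_0^{1/\lambda}\frac{\sqrt{1-8h^2(1-h)}}{\sqrt h\,(1-h)}\,dh\ge2\operatorname{artanh}\sigma-\frac85\sigma^5-\frac{128}5\Big(\frac{\sigma^9}9-\frac{\sigma^{11}}{11}\Big).$$
The right side exceeds $1.3695-0.1190-0.0188>1.231$. ∎

### A.6 Proposition 5

We use two facts about convex random functions (Hjort and Pollard, 1993).

1. Pointwise convergence in probability to a deterministic function with a unique minimiser implies convergence in probability of the minimisers.
2. Suppose that $F_t(h)=h^TJh/2+W_t^Th+o_P(1)$ for each $h$, with $J\succ0$ and $W_t$ bounded in probability. Then the minimiser of $F_t$ is $-J^{-1}W_t+o_P(1)$.

Let $L$ denote the pool MadaBoost loss. Since $q_i\ge\varepsilon$, the difference $\hat\ell_t(\theta)-L(\theta)$ is an average of bounded martingale differences. Fact 1 gives consistency under arbitrary labels, for both the pilot and the final estimator.

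Under the model, continuity of $m_*$ gives
$$\nabla L(\theta)=\mathrm E\big[m_*(x^T\theta)\{\mu(x^T\theta)-\mu(x^T\theta_0)\}x\big]=J(\theta-\theta_0)+o(\|\theta-\theta_0\|).$$
In particular, $\theta_0$ is the unique minimiser of $L$. Put
$$F_t(h)=t\{\hat\ell_t(\theta_0+h/\sqrt t)-\hat\ell_t(\theta_0)\},\qquad W_t=\sqrt t\,\nabla\hat\ell_t(\theta_0).$$
Because $\varphi_*'$ is Lipschitz, $F_t(h)-W_t^Th$ is a sum of $t$ terms that are uniformly $O(1/t)$. Their conditional means sum to $t\{L(\theta_0+h/\sqrt t)-L(\theta_0)\}$, which tends to $h^TJh/2$. Their centred sum has variance $O(1/t)$. So the expansion in Fact 2 holds.

The second-stage density depends continuously on $\tilde\theta$. Let $q_0$ be its value at $\theta_0$. The martingale $W_t$ has increments of size $O(t^{-1/2})$, and its conditional covariance converges in probability to $\mathrm E[m_*^2vxx^T/q_0]$. The martingale central limit theorem and Fact 2 give asymptotic normality with $V=V(m_*,q_0)$.

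Finally, let $\psi_0=m_*\sqrt v\,\|AJ^{-1}x\|$. Since $q_0\ge(1-\varepsilon)\psi_0/\mathrm E\psi_0$,
$$\operatorname{tr}(AVA^T)=\mathrm E[\psi_0^2/q_0]\le\frac{(\mathrm E\psi_0)^2}{1-\varepsilon}=\frac{R(m_*)}{1-\varepsilon}.\qquad∎$$
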